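# Global Convergence of FIFO Traffic Networks on Polytrees under Arbitrary Constant Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time compartmental traffic model of Coogan and Arcak when demand may exceed capacity, so that congestion spills back through junctions and some onramp queues grow without bound. The network is a polytree with fixed positive split ratios. Its junctions obey first-in-first-out rules from a class that includes proportional priority and fixed priority. Such networks are generally not cooperative. We prove that, for every constant input flow and every initial state, all flows converge to the unique equilibrium flow. On each link this flow is the minimum of an upstream demand and a downstream supply, both given by a finite recursion. The convergence is robust to small persistent input errors, and the settling time grows at most linearly with the initial queues. Finally, we show that a long rush hour with piecewise constant demand is described asymptotically by an explicit system for the onramp queues alone.

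## 1 Introduction

Traffic management matters most when demand exceeds capacity, yet little is known about the dynamics of network models in this regime. Coogan and Arcak [1] introduced a compartmental version of the Cell Transmission Model [2], together with a notion of equilibrium in which onramp queues may be infinite. They showed that an equilibrium flow exists, that it is unique on polytrees, and that ramp metering can increase its throughput. Whether an overloaded network actually approaches this flow was left open, except for a class of networks in which every junction is a merge. Their own example of the benefit of metering lies outside that class.

We answer this question for all polytrees with fixed positive split ratios. The flows converge from every initial state and for every constant input flow, feasible or not. Junctions may have any number of incoming and outgoing links, and the split ratios may depend on the incoming link. Supply and demand functions need not be strictly monotone, and several bottlenecks may be tied. The result covers the proportional priority rule of [1] and the fixed priority rule of [2]. We also compute the limit, prove a uniform and robust form of the convergence, and deduce a reduced model of a rush hour.

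Earlier results on overload rely on monotonicity. They include the analysis of a single freeway in [3] and the theory of monotone flow networks in [4], [5]. First-in-first-out (FIFO) diverges destroy the usual order. Schmitt and Lygeros [6] showed that a tree consisting only of diverges preserves a different order. They also observed that networks with both merges and diverges preserve neither, and identified these networks as the remaining difficulty.

For such networks, the closest result is that of Coogan and Arcak [7], who use mixed monotonicity to prove global stability on polytrees for input flows below capacity. Jafarpour and Coogan [8] estimate regions of attraction on general graphs, again for feasible inputs. The recent report [9] describes Lyapunov certificates for the free-flow equilibrium on a class containing the polytrees, as well as acyclic networks that fail to return to free flow. All of this work concerns feasible inputs, for which the equilibrium flow is known in advance. Under overload, the dynamics must also select the bottlenecks and divide their capacity among the onramps. Excess demand and time-varying demand are both listed as future work in [10].

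Our proof uses neither an order nor a contraction metric. It shows that every compact invariant set satisfying one inequality per onramp consists of equilibria. Several ingredients are borrowed. Infinite queues are added to the state space as in [1]. Evaluating the dynamics where a density is largest is the fluctuation method of [11], and cumulative vehicle counts are a standard tool [12]. The recursion for the limit follows the pattern of message passing on polytrees [13]. Describing a junction by one scalar level goes back at least to [14].

Section 2 states the model, and Section 3 computes the equilibrium flow. Section 4 contains the convergence theorems, and Section 5 applies them to a rush hour. The appendix proves the result on invariant sets.

## 2 The Traffic Model

### 2.1 Network structure

Let $\mathcal G=(\mathcal V,\mathcal O)$ be a finite directed graph of *junctions* and *ordinary links*. Let $\mathcal R$ be a finite set of *onramps*, and put $\mathcal L=\mathcal O\cup\mathcal R$. Every link $l$ has a head $\sigma(l)\in\mathcal V$, and every ordinary link has a tail $\tau(l)\in\mathcal V$. The links entering and leaving $v$ form the sets $\mathcal L_v^{\rm in}\neq\emptyset$ and $\mathcal L_v^{\rm out}$.

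**Assumption 1.** $\mathcal G$ is a *polytree*: its underlying undirected graph is a tree, with no loops or parallel edges.

A fixed fraction $\beta_{jk}$ of the flow leaving $j\in\mathcal L_v^{\rm in}$ enters $k\in\mathcal L_v^{\rm out}$. We have $\sum_k\beta_{jk}\le 1$, and the remainder leaves the network. The next assumption is also made in [1].

**Assumption 2.** $\beta_{jk}>0$ for all $v\in\mathcal V$, $j\in\mathcal L_v^{\rm in}$ and $k\in\mathcal L_v^{\rm out}$.

Sums of the form $\sum_j\beta_{jk}(\cdot)$ always run over $j\in\mathcal L^{\rm in}_{\tau(k)}$.

### 2.2 Supply and demand

Link $l$ has density $\rho_l\in[0,\rho_l^{\rm jam}]$, where $\rho_l^{\rm jam}$ is finite for ordinary links and infinite for onramps. We admit the value $\rho_r=\infty$ on onramps, so the state space
$$\bar{\mathcal D}=\prod_{l\in\mathcal L}[0,\rho_l^{\rm jam}]$$
is compact. The physical states are those with finite coordinates.

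**Assumption 3.** Every link has a bounded, Lipschitz, nondecreasing *demand* function $D_l$ with $D_l(0)=0$. Every ordinary link has a Lipschitz, nonincreasing *supply* function $S_l$ with $S_l(\rho_l^{\rm jam})=0$.

For onramps we set $D_r(\infty)=\sup D_r$. A constant ramp meter only truncates $D_r$, so it is included in the model.

### 2.3 Junction rule and dynamics

A junction restricts its incoming links through a common *level* $a\in[0,1]$. At level $a$, link $l$ releases the flow $g_l(\rho_l,a)$.

**Assumption 4.** The function $g_l$ is continuous on $[0,\rho_l^{\rm jam}]\times[0,1]$ and nondecreasing in each argument. It is Lipschitz in the finite values of $\rho_l$, uniformly in $a$. Moreover, $g_l(\cdot,0)=0$ and $g_l(\cdot,1)=D_l$.

**FIFO Rule.** Each junction uses the largest level that its outgoing links can accommodate:
$$\alpha^v(\rho)=\max\Big\{a\in[0,1]:\ \sum_j\beta_{jk}\,g_j(\rho_j,a)\le S_k(\rho_k)\ \ \forall k\in\mathcal L_v^{\rm out}\Big\}.\tag{1}$$
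The flows are
$$f_l^{\rm out}=g_l\big(\rho_l,\alpha^{\sigma(l)}(\rho)\big)\quad(l\in\mathcal L),\qquad f_k^{\rm in}=\sum_j\beta_{jk}f_j^{\rm out}\quad(k\in\mathcal O).\tag{2}$$

The choice $g_l=aD_l$ is the PP/FIFO rule of [1]. The choice $g_l=\min\{D_l,a\pi_l\}$, with priorities scaled so that $\pi_l\ge\sup D_l$, gives the merge and diverge rules of [2].

Onramp $r$ receives a nonnegative, piecewise continuous input flow $f_r^{\rm in}=u_r(t)$. The dynamics are
$$\dot\rho_l=f_l^{\rm in}-f_l^{\rm out},\tag{3}$$
and an infinite density remains infinite. For a constant input $u\equiv d$ we also allow $d_r=\infty$, which by convention means that $\rho_r\equiv\infty$.

### 2.4 Basic properties

**Lemma 1.**

(a) If $\alpha^v(\rho)<1$, then $f_k^{\rm in}(\rho)=S_k(\rho_k)$ for some $k\in\mathcal L_v^{\rm out}$.

(b) The flows (2) are continuous on $\bar{\mathcal D}$ and Lipschitz in the finite coordinates.

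*Proof.* Part (a) follows from the continuity of the constraints in (1).

For (b), suppose $a=\alpha^v(\rho)\le a'=\alpha^v(\rho')$, and let
$$e=\sum_{j\in\mathcal L_v^{\rm in}}\sup_b|g_j(\rho_j,b)-g_j(\rho'_j,b)|+\sum_{k\in\mathcal L_v^{\rm out}}|S_k(\rho_k)-S_k(\rho'_k)|.$$
If $a=a'$, each outflow at $v$ changes by at most $e$. If $a<a'$, the link $k$ given by (a) satisfies
$$\sum_j\beta_{jk}\big[g_j(\rho_j',a')-g_j(\rho_j',a)\big]\le e.$$
Every term on the left is nonnegative, so $|f_j^{\rm out}(\rho)-f_j^{\rm out}(\rho')|\le(1+1/\beta_{jk})e$. Both assertions follow. ∎

An empty link has no outflow and a jammed ordinary link has no inflow. Thus (3) has a unique forward solution from every state. We will often use the following consequence of Assumption 2, for any one $k\in\mathcal L_v^{\rm out}$:
$$x_j\le y_j\ \ \forall j\in\mathcal L_v^{\rm in}\quad\text{and}\quad\sum_j\beta_{jk}x_j\ge\sum_j\beta_{jk}y_j\quad\Longrightarrow\quad x_j=y_j\ \ \forall j\in\mathcal L_v^{\rm in}.\tag{4}$$

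Fix a constant input $d$. A solution is *complete* if it is defined for all $t\in\mathbb R$. An *invariant set* is a nonempty compact subset of $\bar{\mathcal D}$ that is a union of complete solutions.

Consider a sequence of solutions on intervals that exhaust $\mathbb R$. Suppose that their inputs tend uniformly to $d_r$ where $d_r<\infty$, and that their queues tend to infinity where $d_r=\infty$. Then a subsequence converges pointwise to a complete solution. Indeed, along a subsequence, each coordinate either tends to infinity at all times or converges locally uniformly by the Arzelà–Ascoli theorem. Lemma 1 then allows passage to the limit in the integral form of (3).

It follows that the closure of a nonempty union of complete solutions is invariant. So is the set of limit points of a complete solution as $t\to-\infty$. By Zorn's lemma, every invariant set contains a minimal one.

## 3 Equilibrium Flows

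**Definition 1** (following [1]). Let $d\in[0,\infty]^{\mathcal R}$. A state $z\in\bar{\mathcal D}$ is an *equilibrium* for $d$ if

- $f_l^{\rm in}(z)=f_l^{\rm out}(z)$ for all $l\in\mathcal O$, and
- $f_r^{\rm out}(z)\le d_r$ for all $r\in\mathcal R$, with equality when $z_r<\infty$.

The capacity of a link whose head operates at level $a$ is
$$c_l(a)=\max_y\min\{g_l(y,a),S_l(y)\}\quad(l\in\mathcal O),\qquad c_r(a)=g_r(\infty,a)\quad(r\in\mathcal R).$$
These functions are continuous and nondecreasing, and they vanish at $a=0$.

We now define an *effective demand* $\Delta_l$ and an *effective supply* $\Sigma_l$. Write $G_j(a)=\min\{\Delta_j,c_j(a)\}$. For onramps, let $\Delta_r=d_r$. For $l\in\mathcal O$, let
$$\Delta_l=\max_{a\in[0,1]}\Big\{\sum_j\beta_{jl}G_j(a):\ \sum_j\beta_{jk}G_j(a)\le\Sigma_k\ \ \forall k\in\mathcal L^{\rm out}_{\tau(l)}\setminus\{l\}\Big\}.\tag{5}$$
For $l\in\mathcal L$, let
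$$\Sigma_l=\max_{a\in[0,1]}\Big\{c_l(a):\ \beta_{lk}c_l(a)+\sum_{j\ne l}\beta_{jk}G_j(a)\le\Sigma_k\ \ \forall k\in\mathcal L^{\rm out}_{\sigma(l)}\Big\}.\tag{6}$$

Removing $l$ separates the network into a tail side, which is empty for an onramp, and a head side. Associate $\Delta_l$ with the tail side and $\Sigma_l$ with the head side. The right sides of (5) and (6) involve only quantities associated with strictly smaller parts, so the recursion terminates. It consists of $2|\mathcal O|+|\mathcal R|$ monotone problems in one variable.

**Proposition 1.** Under Assumptions 1–4, every equilibrium $z$ for $d$ satisfies
$$f_l^{\rm out}(z)=f_l^{\rm e}(d):=\min\{\Delta_l,\Sigma_l\}\qquad\forall l\in\mathcal L.\tag{7}$$

In particular the equilibrium flow is unique, as shown in [1] for the PP/FIFO rule.

*Proof.* Write $f_l=f_l^{\rm out}(z)$ and $\alpha_v=\alpha^v(z)$. Call an ordinary link *full* if $f_l=S_l(z_l)$, and an onramp *full* if $z_l=\infty$. By monotonicity, $f_l\le c_l(\alpha_{\sigma(l)})$, with equality if $l$ is full. By Lemma 1(a), a junction with $\alpha_v<1$ has a full outgoing link.

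We prove the following statements in the order of the recursion. Together they give (7).

- $(U_l)$: $f_l\le\Delta_l$, with equality if $l$ is not full.
- $(V_l)$: $f_l\le\Sigma_l$, with equality if $l$ is full.

Note that $(U_j)$ implies $f_j=G_j(\alpha_{\sigma(j)})$. For onramps, $(U_l)$ is part of Definition 1.

For $l\in\mathcal O$, put $v=\tau(l)$ and let $a^*$ be the largest feasible level in (5). By the earlier statements, $\alpha_v$ is feasible, so $\alpha_v\le a^*$ and $f_l\le\Delta_l$. Suppose $l$ is not full. Then either $\alpha_v=1=a^*$, or some outgoing link $k\ne l$ is full. In the second case, $(V_k)$ shows that constraint $k$ is tight at $\alpha_v$, and (4) gives $G_j(\alpha_v)=G_j(a^*)$ for all $j$. This proves $(U_l)$.

For $l\in\mathcal L$, put $v=\sigma(l)$ and let $a^*$ be the largest feasible level in (6). If $\alpha_v\le a^*$, then $f_l\le c_l(a^*)=\Sigma_l$. Otherwise $a^*<1$, so some constraint $k$ is tight at $a^*$, and
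$$\beta_{lk}\Sigma_l+\sum_{j\ne l}\beta_{jk}G_j(a^*)=\Sigma_k\ge f_k=\beta_{lk}f_l+\sum_{j\ne l}\beta_{jk}G_j(\alpha_v).$$
Again $f_l\le\Sigma_l$.

Finally, if $l$ is full, then $f_l=c_l(\alpha_v)$, so $\alpha_v$ is feasible in (6). Either $\alpha_v=1$, or a full outgoing link makes one constraint tight at $\alpha_v$ and (4) applies. In both cases $c_l(\alpha_v)=c_l(a^*)$. This proves $(V_l)$. ∎

## 4 Convergence with Feasible and Infeasible Input Flows

### 4.1 Main results

**Theorem 1.** Suppose Assumptions 1–4 hold and $u(t)\to d\in[0,\infty)^{\mathcal R}$. Then every solution with finite initial densities satisfies
$$\lim_{t\to\infty}f_l^{\rm out}(\rho(t))=f_l^{\rm e}(d)\quad\forall l\in\mathcal L,\qquad\lim_{t\to\infty}\frac{\rho_r(t)}{t}=d_r-f_r^{\rm e}(d)\quad\forall r\in\mathcal R.$$
Moreover, every limit point of $\rho(t)$ in $\bar{\mathcal D}$ is an equilibrium for $d$.

Thus the densities also converge whenever the equilibrium state is unique. Tied bottlenecks can produce a continuum of equilibrium states, and in that case we do not claim convergence to a single one.

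The convergence is uniform in the following sense.

**Theorem 2.** Suppose Assumptions 1–4 hold. Let $d\in[0,\infty]^{\mathcal R}$ and $I=\{r:d_r=\infty\}$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If a solution on $[0,T]$ satisfies

1. $|u_r(t)-d_r|\le\delta$ for all $t\in[0,T]$ and $r\notin I$,
2. $\rho_r(t)\ge1/\delta$ for all $t\in[0,T]$ and $r\in I$, and
3. $T\ge\big(1+\sum_{r\notin I}\rho_r(0)\big)/\delta$,

then $|f_l^{\rm out}(\rho(T))-f_l^{\rm e}(d)|\le\varepsilon$ for all $l\in\mathcal L$.

When $I=\emptyset$, this says that small persistent input errors cause small flow errors, after a time at most linear in the initial queues. The number $\delta$ depends on the network, $d$ and $\varepsilon$. It is obtained by compactness and is not explicit.

### 4.2 Invariant sets and proof of convergence

For an invariant set $K$, define
$$\bar\rho_l=\max_K\rho_l,\qquad\theta_v=\inf_K\alpha^v,\qquad h_l=g_l(\bar\rho_l,\theta_{\sigma(l)}).\tag{8}$$
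Thus $h_l$ is the flow that link $l$ would release at its highest density under the strongest restriction occurring in $K$.

**Proposition 2.** Suppose Assumptions 1–4 hold. Let $\Omega$ be an invariant set for $d$ such that $h_r\le d_r$ for all $r\in\mathcal R$. Then every point of $\Omega$ is an equilibrium for $d$.

The proof is given in the appendix. The condition $h_r\le d_r$ excludes solutions in which a queue has been draining since $t=-\infty$.

*Proof of Theorems 1 and 2.* Let $\rho^n$ be solutions on $[0,T_n]$ that satisfy conditions 1–3 with $\delta=\delta_n\to0$. We claim that every limit point of $\rho^n(T_n)$ is an equilibrium for $d$.

Extend $\rho^n$ beyond $T_n$ using the input $d_r$ for $r\notin I$ and $D_r(\infty)$ for $r\in I$. Conditions 1 and 2 then hold for all $t\ge0$. Let $\Omega$ be the closure of the set of all limits
$$\lim_{i\to\infty}\rho^{n_i}(t_i),\qquad n_i\to\infty,\quad\liminf_i\,t_i/T_{n_i}>0.$$
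Since $T_n\to\infty$, the compactness property of Section 2.4 shows that $\Omega$ is invariant. It contains the limit points of $\rho^n(T_n)$, so it suffices to verify the hypothesis of Proposition 2.

Suppose $h_r>d_r$, so that $r\notin I$. By continuity there are $y\in[0,\bar\rho_r)$ and $\eta>0$ with $g_r(y,\theta_{\sigma(r)})\ge d_r+3\eta$. Hence $f_r^{\rm out}\ge d_r+3\eta$ at all points of $\Omega$ with $\rho_r\ge y$.

Fix $\lambda>0$. For all large $n$,
$$t\ge\lambda T_n\ \text{ and }\ \rho_r^n(t)\ge y\quad\Longrightarrow\quad f_r^{\rm out}(\rho^n(t))\ge d_r+2\eta,$$
since otherwise a limit point in $\Omega$ would violate the preceding bound. For large $n$, the queue therefore decreases at rate at least $\eta$ at all such times. Conditions 1 and 3 also give $\rho_r^n(\lambda T_n)\le(d_r+1)\lambda T_n$ for large $n$. Consequently,
$$\rho_r^n(t)\le y\qquad\text{for all }t\ge\lambda\Big(1+\frac{d_r+1}{\eta}\Big)T_n.$$
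Since $\lambda$ is arbitrary, $\rho_r\le y$ on $\Omega$. This contradicts $y<\bar\rho_r$ and proves the claim.

If Theorem 2 failed for some $\varepsilon$, we could choose counterexamples with $\delta_n\to0$. A limit point of their final states would be an equilibrium with flow different from $f^{\rm e}(d)$, contrary to Proposition 1.

For Theorem 1, suppose $\rho(t_i)\to z$ with $t_i\to\infty$. For each $n$, restart the solution at a time after which the input error is at most $1/n$. Stop it at a time $t_i$, with $i\ge n$, late enough for condition 3 to hold with $\delta=1/n$. The claim shows that $z$ is an equilibrium. Compactness and Proposition 1 give convergence of the flows. Integrating (3) gives the growth rates of the queues. ∎

A single undirected cycle can destroy the conclusion. The possibility of several equilibrium flows is noted in [1], and the following is an explicit instance.

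**Example 1.** Let onramps $1,2$ enter $v_1,v_2$, respectively. Take the links
$$3:v_1\to v_3,\qquad4:v_2\to v_4,\qquad5:v_1\to v_4,\qquad6:v_2\to v_3,$$
and links $7,8$ from $v_3,v_4$ to separate sinks. Let $\beta_{13}=\beta_{24}=1/3$ and $\beta_{15}=\beta_{26}=2/3$, with the remaining split ratios equal to one.

Use the PP/FIFO rule with $D_l=\min\{\rho_l,C_l\}$ and, on ordinary links, $S_l=2C_l-\rho_l$. Take $C_1=C_2=24$, $C_5=C_6=72$, and $C_l=12$ otherwise. For $d=(15,15)$,
$$\rho(t)=(15,\ 24+9t,\ 5,\ 22,\ 60,\ 4,\ 9,\ 12)$$
is a solution, with levels $1,\tfrac14,1,\tfrac16$ at $v_1,\dots,v_4$. Its onramp outflows are $(15,6)$. By symmetry, another solution has outflows $(6,15)$.

## 5 Rush Hour

Coogan and Arcak motivate equilibria with infinite queues by a long but finite period of excess demand. Theorem 2 turns this interpretation into a limit theorem.

Let $p:[0,\infty)\to[0,\infty)^{\mathcal R}$ be right-continuous and piecewise constant, with finitely many jumps in each bounded interval. For $Q:[0,\infty)\to[0,\infty)^{\mathcal R}$, define
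$$d_r^Q(s)=\begin{cases}\infty&\text{if }Q_r(s)>0,\\ p_r(s)&\text{if }Q_r(s)=0.\end{cases}$$
We call a continuous $Q$ a *queue profile* if every $s\ge0$ has a right neighborhood on which each $Q_r$ is affine with slope
$$p_r(s)-f_r^{\rm e}\big(d^Q(s)\big).\tag{9}$$

**Theorem 3.** Suppose Assumptions 1–4 hold and $p$ is as above. For every $Q^0\in[0,\infty)^{\mathcal R}$ there is exactly one queue profile with $Q(0)=Q^0$.

Let $\rho^n$ be solutions with inputs $u(t)=p(t/n)$ and with $\rho_r^n(0)/n\to Q_r^0$ for all $r\in\mathcal R$. Their initial densities on ordinary links are arbitrary. Then $\rho_r^n(ns)/n\to Q_r(s)$ locally uniformly in $s$. Moreover, for all but countably many $s$,
$$f_l^{\rm out}(\rho^n(ns))\to f_l^{\rm e}\big(d^Q(s)\big)\qquad\forall l\in\mathcal L.$$

*Proof.* Two queue profiles that agree on $[0,s]$ agree on a longer interval by (9). Continuity then gives uniqueness.

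The functions $s\mapsto\rho_r^n(ns)/n$ are uniformly Lipschitz on bounded intervals. Let $Q$ be any subsequential limit, and fix $s_0$. Choose $\eta>0$ so that, on $[s_0,s_0+\eta]$, the input $p$ is constant and every component of $Q$ that is positive at $s_0$ stays positive.

For $s\in(s_0,s_0+\eta]$, apply Theorem 2 on $[ns_0,ns]$ with $d=d^Q(s_0)$. The queues in $I$ remain of order $n$, and the other queues start at $o(n)$. Thus conditions 1–3 hold for any given $\delta$ once $n$ is large, and the flows at time $ns$ tend to $f^{\rm e}(d^Q(s_0))$.

Dominated convergence in (3) now shows that $Q$ is a queue profile. This proves existence, and uniqueness gives convergence of the whole sequence.

For $s\in(s_0,s_0+\eta)$, comparing slopes shows that $f^{\rm e}(d^Q(s))$ and $f^{\rm e}(d^Q(s_0))$ agree on the onramps. By conservation of flow they agree on all links. Finally, the points lying in no such open interval are left endpoints of pairwise disjoint intervals, so there are at most countably many. ∎

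**Example 2.** Consider the ramp metering example of [1], without metering. Onramp 1 splits equally into links 2 and 3, and link 2 merges with onramp 4 into link 5. Its data give $c_4(a)=6000a$ and $c_l(a)=3000a$ for the other links.

For $d_1=d_4=2500$, the recursion yields
$$\Sigma_3=\Sigma_5=3000,\qquad\Delta_2=1250,\qquad\Sigma_2=1000,\qquad\Sigma_1=\Sigma_4=2000.$$
By Theorem 1, the equilibrium throughput of $4000$ found in [1] is the limiting throughput from every finite initial state.

Now let $p=(2500,2500)$ on $[0,1)$ and $p=(1000,1500)$ afterwards, with $Q^0=0$. Both scaled queues reach $500$ at $s=1$. Both onramps then continue to release $2000$ until the first queue clears at $s=3/2$. Onramp 4 subsequently releases $2500$, and its queue clears at $s=7/4$.

## 6 Conclusions

On a polytree with fixed positive split ratios and junction rule (1), the equilibrium flow describes the long-run behavior under every constant demand and from every physical initial state. It is computed by a finite recursion, and it also governs the queues during a long rush hour with piecewise constant demand. Natural next questions are explicit convergence rates, rapidly varying inputs, and the corresponding statement for kinematic wave links.

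## Appendix A: Proofs and Auxiliary Results

### A.1 Two lemmas

For an invariant set $K$, we use the notation (8) together with
$$s_k=S_k(\bar\rho_k)=\min_K S_k,\qquad H_k=\sum_j\beta_{jk}h_j\qquad(k\in\mathcal O).$$

**Lemma 2.** Let $K$ be an invariant set for $d$.

(a) We have $h_k\le s_k$ for all $k\in\mathcal O$. If $\bar\rho_l<\infty$ and $f_l^{\rm in}$ equals a constant $q$ on $K$, then $h_l\le q$.

(b) If $\theta_v=1$, then $f_j^{\rm out}\le h_j$ on $K$ for all $j\in\mathcal L_v^{\rm in}$. If $\theta_v<1$, then $s_k\le H_k$ for some $k\in\mathcal L_v^{\rm out}$.

(c) Suppose $r\in\mathcal R$ and $h_r\le d_r$. Along a complete solution in $K$, the means of $f_r^{\rm out}$ over intervals whose lengths tend to infinity have lower limit at least $h_r$.

*Proof.* (a) Take $z\in K$ with $z_l=\bar\rho_l<\infty$. Along the complete solution through $z$, the density $\rho_l$ has a maximum at $z$, so its derivative vanishes there. Hence $h_l\le f_l^{\rm out}(z)=f_l^{\rm in}(z)$. For ordinary links, the last quantity is at most $S_l(\bar\rho_l)$.

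(b) The first statement follows from monotonicity. If the second failed, continuity would give $a>\theta_v$ with $\sum_j\beta_{jk}g_j(\bar\rho_j,a)\le s_k$ for every outgoing $k$. This level would be feasible throughout $K$, contrary to the definition of $\theta_v$.

(c) If $\rho_r\equiv\infty$, then $f_r^{\rm out}\ge h_r$. Otherwise take a finite $y\in[0,\bar\rho_r]$, and put $q=g_r(y,\theta_{\sigma(r)})\le d_r$. Since $f_r^{\rm out}\ge q$ whenever $\rho_r\ge y$,
$$\frac{d}{dt}\min\{\rho_r,y\}\ge q-f_r^{\rm out}\qquad\text{almost everywhere}.$$
The mean of $f_r^{\rm out}$ over an interval of length $T$ is therefore at least $q-y/T$. Let $T\to\infty$, and then let $y\to\bar\rho_r$. ∎

For $\mathcal C\subseteq\mathcal O$, call the connected components of the undirected graph $(\mathcal V,\mathcal C)$ the *$\mathcal C$-blocks*.

**Lemma 3.** The $\mathcal C$-blocks can be ordered so that every ordinary link outside $\mathcal C$ goes from a block to a strictly later block.

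*Proof.* Contracting edges of a tree produces a tree. The contracted directed graph thus has no loops or directed cycles, and it has a topological order. ∎

### A.2 Proof of Proposition 2

The quantities $h,H,s,\theta$ refer to $\Omega$. Call $k\in\mathcal O$ *critical* if $s_k\le H_k$. Order the blocks of the critical links as in Lemma 3. For a set $B$ of junctions, let $\mathcal L_B$ be the set of links with head in $B$.

We prove by induction over the blocks $B$ that
$$f_j^{\rm out}\equiv h_j\ \text{ on }\Omega\qquad\forall j\in\mathcal L_B.\tag{10}$$
Fix $B$, and assume (10) for all earlier blocks. Every noncritical ordinary link $k\in\mathcal L_B$ then has
$$f_k^{\rm in}\equiv H_k\quad\text{on }\Omega.\tag{11}$$

We first determine the mean flows. We then show that the flows are constant on minimal sets, and finally that they are constant on every complete solution.

**Step 1: Mean flows.** Take a complete solution in $\Omega$ and any sequence of intervals whose lengths tend to infinity. Pass to a subsequence along which the mean of each $f_l^{\rm out}$ has a limit $m_l$. Ordinary densities are bounded, so $m_k=\sum_j\beta_{jk}m_j$ for $k\in\mathcal O$.

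We first show that $m_j\ge h_j$ on $\mathcal L_B$. For onramps this is Lemma 2(c). For noncritical ordinary links, (11) and Lemma 2(a) give $m_k=H_k\ge h_k$. For critical links, proceed downstream in topological order:
$$m_k=\sum_j\beta_{jk}m_j\ \ge\ H_k\ \ge\ s_k\ \ge\ h_k.\tag{12}$$

Next we show that $m_j=h_j$, visiting the junctions $v\in B$ in reverse topological order. If $\theta_v=1$, Lemma 2(b) gives $m_j\le h_j$ for every incoming link. If $\theta_v<1$, the same lemma gives a critical outgoing link $k$. Its head lies in $B$ and has already been visited, so $m_k=h_k$. Equality then holds throughout (12), and (4) gives $m_j=h_j$ for all $j\in\mathcal L_v^{\rm in}$.

Thus $m_j=h_j$ on $\mathcal L_B$, and (12) is an equality for every critical link of $B$. We obtain the following facts.

- **(P1)** $h_k=H_k$ for every ordinary link $k\in\mathcal L_B$.
- **(P2)** If $\tau(k)\in B$, then $S_k\ge H_k$ on $\Omega$. The inequality is strict when $k$ is not critical.
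- **(P3)** For $j\in\mathcal L_B$, the mean of $f_j^{\rm out}$ along a complete solution in $\Omega$ tends to $h_j$ as the interval length tends to infinity.
- **(P4)** Along a complete solution in $\Omega$, an onramp $r\in\mathcal L_B$ either has $\rho_r\equiv\infty$ and $f_r^{\rm out}\ge h_r$, or has finite density and $d_r=h_r$.

The first alternative in (P4) follows from (8). For the second, (P3) gives
$$0\le\rho_r(-T)=\rho_r(0)-(d_r-h_r)T+o(T).$$
Hence $d_r\le h_r$, and the reverse inequality is our hypothesis.

**Step 2: Minimal sets.** Let $M\subseteq\Omega$ be a minimal invariant set. We show that $f_j^{\rm out}\equiv h_j$ on $M$ for all $j\in\mathcal L_B$.

Every complete solution in $M$ has all of $M$ as its backward limit set. Thus a closed condition that holds along such a solution for $t\le0$ holds throughout $M$. In particular, each onramp density is either infinite throughout $M$ or finite throughout $M$. In the latter case it is bounded, by compactness.

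Consider an onramp $r\in\mathcal L_B$ that is infinite on $M$. By (P3) and (P4), the function $f_r^{\rm out}-h_r$ is nonnegative and has mean zero along a complete solution in $M$. For every $n$ there is therefore an interval of length $2n$ on which its integral is at most $1/n$. Centering these intervals and passing to a limit gives a complete solution in $M$ with $f_r^{\rm out}\equiv h_r$. This identity consequently holds on $M$.

Now visit the junctions $v\in B$ in topological order, assuming the assertion for links entering earlier junctions. By (11), (P1) and (P4), every bounded incoming link of $v$ has $f_j^{\rm in}\equiv h_j$ on $M$.

Use primes for the quantities computed from $M$. Then $h_j'\le h_j$ for all $j\in\mathcal L_v^{\rm in}$. For bounded links this is Lemma 2(a), and for infinite onramps it follows from $h'_j\le f_j^{\rm out}=h_j$.

In fact $h_j'=h_j$ for all these links. If $\theta_v'=1$, this follows from Lemma 2(b) and (P3). If $\theta_v'<1$, then Lemma 2(b) and (P2) give an outgoing link with $H_k\le s_k'\le H_k'$, and (4) applies.

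For a bounded incoming link $j$, let $w=\bar\rho_j'-\rho_j\ge0$. Along solutions in $M$,
$$\dot w=f_j^{\rm out}-h_j\ \ge\ g_j(\rho_j,\theta_v')-g_j(\bar\rho_j',\theta_v')\ \ge\ -Lw,$$
where $L$ is a Lipschitz constant. So $e^{Lt}w(t)$ is nondecreasing. Choose a complete solution in $M$ with $w(0)=0$. Then $w(t)=0$ for all $t\le0$, and hence $w\equiv0$ on $M$. Thus $\rho_j$ is constant on $M$, and $f_j^{\rm out}=f_j^{\rm in}=h_j$ there.

**Step 3: Densities cannot exceed their values in the distant past.** Let $\rho(\cdot)$ be any complete solution in $\Omega$. Its backward limit set contains a minimal set. By Step 2, there are times $t_n\to-\infty$ such that
$$\rho(t_n)\to z,\qquad f_j^{\rm out}(z)=h_j\quad\forall j\in\mathcal L_B.$$
Define
$$\mathcal C'=\{k\in\mathcal O:\ \tau(k)\in B,\ S_k(z_k)=H_k\}.$$
By (P2) these links are critical, so $B$ is a union of $\mathcal C'$-blocks. By Lemma 1(a),
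$$v\in B\ \text{ and }\ \alpha^v(z)<1\quad\Longrightarrow\quad\mathcal L_v^{\rm out}\cap\mathcal C'\ne\emptyset.\tag{13}$$

Order the $\mathcal C'$-blocks in $B$ as in Lemma 3. We use a second induction over these blocks $B'$ to show that $f_j^{\rm out}(\rho(t))\equiv h_j$ for $j\in\mathcal L_{B'}$.

Fix $B'$, and assume this for the earlier ones. By (11), (P1) and (P4), every $j\in\mathcal L_{B'}\setminus\mathcal C'$ with finite density has $f_j^{\rm in}\equiv h_j$ along the solution. For $j\in\mathcal C'$ we have $S_j(z_j)=h_j$. So every $j\in\mathcal L_{B'}$ with finite density satisfies
$$\rho_j(t)\ge z_j\quad\Longrightarrow\quad f_j^{\rm in}(\rho(t))\le h_j.\tag{14}$$
Note that $z_j<\infty$ implies that $\rho_j$ is finite at all times.

We claim that
$$\rho_j(t)\le z_j\qquad\forall t\in\mathbb R,\ j\in\mathcal L_{B'}.\tag{15}$$
Fix $v\in B'$, and put
$$\vartheta=\inf_t\alpha^v(\rho(t)),\qquad J=\{j\in\mathcal L_v^{\rm in}:g_j(z_j,\vartheta)<h_j\}.$$

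Consider first an incoming link $j\notin J$. If $z_j=\infty$, then (15) is trivial. Otherwise (14) gives $f_j^{\rm out}\ge h_j\ge f_j^{\rm in}$ whenever $\rho_j\ge z_j$. Hence $(\rho_j-z_j)^+$ is nonincreasing. It tends to zero along $t_n\to-\infty$, so it vanishes identically.

It remains to show that $J$ is empty. Suppose it is not. Since $g_j(z_j,\alpha^v(z))=h_j$, we have $\vartheta<\alpha^v(z)$. Choose $a\in(\vartheta,\alpha^v(z))$ such that $g_j(z_j,a)<h_j$ for all $j\in J$. For every incoming link, set
$$y_j=\max\{y\in[0,\rho_j^{\rm jam}]:g_j(y,a)\le h_j\}\ \ge\ z_j.$$
Let $W(t)=\sum(\rho_j(t)-y_j)^+$, where the sum runs over the incoming links with $y_j<\rho_j^{\rm jam}$. These links have finite densities and satisfy $g_j(y_j,a)=h_j$.

For large $n$ we have $W(t_n)=0$. Indeed, links outside $J$ satisfy (15), and links in $J$ satisfy $g_j(\rho_j(t_n),a)<h_j$ by continuity.

Let $\hat\rho$ be obtained from $\rho(t)$ by replacing each incoming density by $\min\{\rho_j(t),y_j\}$. By (P2), level $a$ is feasible at $\hat\rho$. Whenever $\rho_j>y_j$, Lemma 1(b) and (14) therefore give
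$$f_j^{\rm out}(\rho)\ \ge\ f_j^{\rm out}(\hat\rho)-L'W\ \ge\ h_j-L'W\ \ge\ f_j^{\rm in}(\rho)-L'W$$
for a constant $L'$. Hence $\dot W\le L'|\mathcal L|\,W$ almost everywhere.

Grönwall's inequality, applied from the times $t_n$, gives $W\equiv0$. Then $\hat\rho=\rho(t)$ and $\alpha^v(\rho(t))\ge a>\vartheta$ for all $t$, a contradiction. This proves (15).

**Step 4: Cumulative flows.** Fix $t$. For $j\in\mathcal L_{B'}$ and $t_n<t$, let
$$N_j^n(t)=\int_{t_n}^t\big(f_j^{\rm out}(\rho(\xi))-h_j\big)\,d\xi.$$
For a link with finite density, (3) gives
$$N_j^n(t)=\int_{t_n}^t\big(f_j^{\rm in}-h_j\big)\,d\xi+\big[\rho_j(t_n)-\rho_j(t)\big].$$
By (15), the bracket has a limit in $[0,\infty]$. If $j\notin\mathcal C'$, the integral vanishes, so $\liminf_nN_j^n(t)\ge0$. For infinite onramps, the same inequality follows from (P4).

For $k\in\mathcal C'\cap\mathcal L_{B'}$, (P1) turns the identity into
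$$N_k^n(t)=\sum_j\beta_{jk}N_j^n(t)+\big[\rho_k(t_n)-\rho_k(t)\big].\tag{16}$$
Proceeding downstream, we obtain $\liminf_nN_j^n(t)\ge0$ for all $j\in\mathcal L_{B'}$.

We now show that $N_j^n(t)\to0$, visiting the junctions $v\in B'$ in reverse topological order.

If $\alpha^v(z)=1$, then (15) gives $f_j^{\rm out}\le g_j(z_j,1)=h_j$ along the solution for each incoming link. Thus $N_j^n(t)\le0$, and the limit is zero.

If $\alpha^v(z)<1$, then (13) gives an outgoing link $k\in\mathcal C'$. Its head has already been visited, so $N_k^n(t)\to0$. Every term on the right of (16) has nonnegative lower limit. Each term must therefore tend to zero, and $\beta_{jk}>0$ gives $N_j^n(t)\to0$ for all $j\in\mathcal L_v^{\rm in}$.

Since $t$ was arbitrary,
$$\int_t^{t'}\big(f_j^{\rm out}-h_j\big)\,d\xi=\lim_n\big(N_j^n(t')-N_j^n(t)\big)=0\qquad\forall\, t<t'.$$
By continuity, $f_j^{\rm out}(\rho(t))\equiv h_j$ for $j\in\mathcal L_{B'}$. This completes the second induction. Every point of $\Omega$ lies on a complete solution in $\Omega$, so (10) holds for $B$, which completes the first induction.

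We conclude that $f_l^{\rm out}\equiv h_l$ on $\Omega$ for all links. By (P1), inflow equals outflow on every ordinary link. On onramps, $h_r\le d_r$ by hypothesis, and (P4) gives equality wherever the density is finite. Every point of $\Omega$ is therefore an equilibrium. ∎

## References

[1] S. Coogan and M. Arcak, "A compartmental model for traffic networks and its dynamical behavior," arXiv:1409.6354, 2014.

[2] C. F. Daganzo, "The cell transmission model, part II: Network traffic," *Transportation Research Part B*, vol. 29, no. 2, pp. 79–93, 1995.

[3] G. Gomes, R. Horowitz, A. A. Kurzhanskiy, P. Varaiya, and J. Kwon, "Behavior of the cell transmission model and effectiveness of ramp metering," *Transportation Research Part C*, vol. 16, no. 4, pp. 485–513, 2008.

[4] G. Como, E. Lovisari, and K. Savla, "Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing," *IEEE Transactions on Control of Network Systems*, vol. 2, no. 1, pp. 57–67, 2015.

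[5] E. Lovisari, G. Como, and K. Savla, "Stability of monotone dynamical flow networks," in *Proc. 53rd IEEE Conference on Decision and Control*, pp. 2384–2389, 2014.

[6] M. Schmitt and J. Lygeros, "On monotonicity of FIFO-diverging junctions," arXiv:1802.08065, 2018.

[7] S. Coogan and M. Arcak, "Stability of traffic flow networks with a polytree topology," *Automatica*, vol. 66, pp. 246–253, 2016.

[8] S. Jafarpour and S. Coogan, "Resilience of input metering in dynamic flow networks," arXiv:2203.07555, 2022.

[9] S. Senge, "LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026," arXiv:2612.01141, Section 10.40.1, 2026.

[10] S. Coogan, M. Arcak, and A. A. Kurzhanskiy, "Mixed monotonicity of partial first-in-first-out traffic flow models," arXiv:1511.05081, 2015.

[11] W. M. Hirsch, H. Hanisch, and J.-P. Gabriel, "Differential equation models of some parasitic infections: Methods for the study of asymptotic behavior," *Communications on Pure and Applied Mathematics*, vol. 38, pp. 733–753, 1985.

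[12] G. F. Newell, "A simplified theory of kinematic waves in highway traffic, part I: General theory," *Transportation Research Part B*, vol. 27, no. 4, pp. 281–287, 1993.

[13] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[14] W.-L. Jin, "A kinematic wave theory of multi-commodity network traffic flow," *Transportation Research Part B*, vol. 46, no. 8, pp. 1000–1022, 2012.
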